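\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\loc}{\mathcal F}
\newcommand{\nul}{\mathcal N}
\newcommand{\ops}{\mathfrak A}
\newcommand{\dg}{\mathfrak d}
\newcommand{\charges}{\mathcal Q}
\newcommand{\dir}{\mathcal E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Local cycles, conserved charges and relaxation\\ of planar Markov dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite Markov generators with a given invariant probability are parameterized by cycles. We ask whether cycles of bounded size suffice for the translation invariant, finite range dynamics that preserve a nearest-neighbour Markov field on $\ZZ^2$ with positive nonsingular bond matrices. The obstruction is exactly the space of local conserved charges of the transfer matrix. For the isotropic Ising model at nonzero coupling, this space vanishes if, and only if, the magnetic field is nonzero. It also vanishes for almost all weights, and for the Potts model with $q\ge3$ states when $e^\beta$ is transcendental. We deduce that, for all large $\beta$ with $e^\beta$ transcendental, the ordered Potts phase is preserved by such a dynamics with positive single-site rates and exponential relaxation if, and only if, $q=2$.
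\end{abstract}

\section{Introduction}

Let $S$ be a set of $q\ge2$ spins, and let $e_1,e_2$ be the unit vectors of $\ZZ^2$. A nearest-neighbour Markov field is described by the formal monomial
\begin{equation}\label{eq:kappa}
\kappa(\sigma)=\prod_{x\in\ZZ^2}a(\sigma_x)\,w_1(\sigma_x,\sigma_{x+e_1})\,w_2(\sigma_x,\sigma_{x+e_2}),\qquad \sigma\in S^{\ZZ^2}.
\end{equation}
We assume throughout that all the weights are positive and that the matrices $w_1,w_2$ are nonsingular. A \emph{Gibbs measure} is a probability whose conditional distributions on finite sets are proportional to $\kappa$. The \emph{Ising model} has $S=\{\pm1\}$, $w_i(s,s')=e^{Kss'}$ with $K\ne0$, and $a(s)=e^{hs}$. The \emph{Potts model} has $w_i(s,s')=e^{\beta\mathbf 1(s=s')}$ with $\beta\neq0$, and $a=1$. Our aim is to parameterize the translation invariant, finite range Markov generators that preserve a Gibbs measure, and to see what is gained by giving up detailed balance.

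On a finite state space the parameterization is well understood. Pistone and Rogantin \cite{PR} write a reversible transition as a symmetric weight times a monomial in the invariant probability. They also show that the cycles form a Graver basis of the cycle lattice \cite[Prop.~7]{PR}. The same decomposition, applied to a stationary flow, gives every generator with a prescribed invariant probability, the reversible ones coming from cycles of length two.

On a lattice one wants the cycles to be \emph{local}, that is, to change the spins of a bounded box only. De Carlo and Gabrielli \cite{DG} construct many dynamics from local cycles, and conjecture that global cycles lead to faster convergence. Irreversible rates for the planar Ising model were found by K\"unsch \cite{Ku}, and the rates depending on nearest neighbours were studied in \cite{GB,Go}. We prove the following results, with no bound on the range.

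\begin{enumerate}
\item The dynamics that preserve a Gibbs measure, modulo local cycles, correspond bijectively to the local conserved charges of the transfer matrix (Theorem~\ref{th:quotient}).
\item The Ising model has no nonzero charge if $h\ne0$, and has exactly two for each range if $h=0$. There is no nonzero charge for almost all weights, nor for the Potts model with $q\ge3$ and $e^\beta$ transcendental (Theorem~\ref{th:charges}). Without charges, local cycles give a complete parameterization (Theorem~\ref{th:param}).
\item For large $\beta$, a dynamics with positive single-site rates that is built from local cycles never relaxes exponentially in the ordered Potts phase. For $q\ge3$ and $e^\beta$ transcendental this covers every dynamics with positive single-site rates that preserves the phase. For $q=2$ a charge is available, and K\"unsch's dynamics does relax exponentially (Theorem~\ref{th:relax}).
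\end{enumerate}

The slow relaxation of reversible dynamics in a planar ordered phase is due to large droplets, see \cite{HF,BM}. By Item 3, whether irreversibility can remove it depends on an algebraic property of the weights.

Proofs that local charges are absent begin with Shiraishi \cite{Sh}, whose idea of examining the longest terms we follow. Chiba \cite{Ch} treats the Hamiltonian of the mixed-field Ising chain, and the preprint \cite{3D} treats the transfer matrix of the three-dimensional Ising model. In the plane charges do exist for some weights, and we need different arguments: positivity for the Ising model, and a non-archimedean valuation for the Potts model.

Section~\ref{sec:bgd} fixes the setting. Section~\ref{sec:alg} contains the algebra and Section~\ref{sec:relax} the application to relaxation. Section~\ref{sec:disc} discusses the limits of the results.

\section{Background}\label{sec:bgd}

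\subsection{Local dynamics and local cycles}

Let $\loc$ be the space of real functions of finitely many spins. Write $\tau_x$ for the translation by $x$, $\tau_i=\tau_{e_i}$ and $\nabla_i=\tau_i-1$. Fix a spin $o\in S$. The monomials $\prod_{x\in B}\mathbf 1(\sigma_x=s_x)$, $s_x\ne o$, are a basis of $\loc$. Hence $\loc/\RR$ is a free module over $\RR[\tau_1^{\pm1},\tau_2^{\pm1}]$.

The interior of a box $\Lambda$ consists of the sites whose four neighbours are in $\Lambda$. The directed graph $\mathcal D_\Lambda$ has vertex set $S^\Lambda$, and an arc $\alpha\to\alpha'$ whenever $\alpha\ne\alpha'$ agree outside the interior. Let $\kappa_\Lambda$ be the product of the factors of \eqref{eq:kappa} that involve $\Lambda$ only.

A \emph{block} is an operator
\[
\ell f(\sigma)=\sum_{\alpha'}c(\sigma_\Lambda\to\alpha')\,\bigl(f(\alpha'\sigma_{\Lambda^c})-f(\sigma)\bigr),
\]
where $c$ is a real function on the arcs of some $\mathcal D_\Lambda$. It is also a block on each larger box. Its \emph{divergence} is the local function
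\[
\dv\ell(\sigma)=\sum_{\alpha'}\Bigl(c(\alpha\to\alpha')-\frac{\kappa_\Lambda(\alpha')}{\kappa_\Lambda(\alpha)}\,c(\alpha'\to\alpha)\Bigr),\qquad\alpha=\sigma_\Lambda .
\]
For each Gibbs measure $\mu$, on the plane or on a large torus,
\begin{equation}\label{eq:parts}
\int\ell f\,d\mu=-\int f\,\dv\ell\,d\mu,\qquad f\in\loc .
\end{equation}
Let $\nul\subset\loc$ be the space of all divergences. A function is in $\nul$ if, and only if, for some box its $\kappa_\Lambda$-weighted sum on each component of $\mathcal D_\Lambda$ is zero. Single-site changes connect each component, so each element of $\nul$ is the divergence of a block that changes one spin at a time.

A directed cycle $\omega$ of $\mathcal D_\Lambda$, of length at least two, defines a block $\ell_\omega$, with $c(\alpha\to\alpha')=1/\kappa_\Lambda(\alpha)$ on the arcs of $\omega$ and $c=0$ elsewhere. The equation $\dv\ell=0$ says that $\kappa_\Lambda(\alpha)c(\alpha\to\alpha')$ is a circulation. So it holds if, and only if, $\ell$ is a linear combination of the $\ell_\omega$'s. If $c\ge0$, the coefficients can be taken positive.

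\begin{definition}
A \emph{dynamics} is an operator $L=\sum_{x\in\ZZ^2}\tau_x\ell$ on $\loc$, where $\ell$ is a block. It is
\begin{enumerate}
\item \emph{Markov} if its rates are non-negative, and \emph{non-degenerate} if it is Markov and every single-site change has a positive rate;
\item \emph{balanced} if $\int Lf\,d\mu=0$, $f\in\loc$, for at least one Gibbs measure $\mu$;
\item \emph{cyclic} if $\ell$ can be chosen with $\dv\ell=0$.
\end{enumerate}
\end{definition}

A Markov dynamics generates a Feller semigroup $P_t$ with core $\loc$, and the condition in Item 2 is the invariance of $\mu$, see \cite[Ch.~I]{Li}. Reversible dynamics are cyclic. By \eqref{eq:parts}, cyclic dynamics preserve every Gibbs measure.

Two blocks define the same dynamics if, and only if, they differ by $\nabla_1\ell_1+\nabla_2\ell_2$ for some blocks $\ell_1,\ell_2$. Indeed, modulo such terms each transition can be translated so that the lexicographically first site it changes is the origin. The rates of the resulting block are rates of $L$.

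\subsection{The balance condition}

The next statement is essentially due to K\"unsch \cite{Ku}.

\begin{proposition}\label{pr:balance}
The dynamics $L=\sum_x\tau_x\ell$ is balanced if, and only if,
\begin{equation}\label{eq:balance}
\dv\ell=\nabla_1j_1+\nabla_2j_2\quad\text{for some }j_1,j_2\in\loc .
\end{equation}
In this case it preserves a translation invariant Gibbs measure.
\end{proposition}

\begin{proof}
Put $\delta=\dv\ell$. Under \eqref{eq:balance}, $\sum_x\tau_x\delta=0$ on each large torus. By \eqref{eq:parts} the torus measures are invariant, and so are their weak limits.

Conversely, let $\mu$ be invariant, and let $\pi$ apply a permutation of $S$ at one site. For $g\in\loc$ put $f(\sigma)=g(\pi^{-1}\sigma)\kappa(\pi^{-1}\sigma)/\kappa(\sigma)-g(\sigma)$. Then
\[
0=-\int Lf\,d\mu=\sum_x\int f\,\tau_x\delta\,d\mu=\int g\sum_x\bigl(\tau_x\delta\circ\pi-\tau_x\delta\bigr)\,d\mu .
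\]
The last sum is a local function and $\mu$ has full support, so the sum vanishes. Hence $\sum_x(\tau_x\delta(\sigma)-\delta(o))=0$ whenever $\sigma$ equals the constant configuration $o$ outside a finite set.

It follows that the coefficients of $\delta$ add up to zero on each translation orbit of non-constant monomials. Otherwise, evaluating at the pattern of a smallest offending monomial gives a contradiction. So \eqref{eq:balance} holds up to a constant, and averaging on a torus shows that the constant is zero.
\end{proof}

\begin{example}[Running example]\label{ex:run}
Take the Ising model with $h=0$. K\"unsch's dynamics flips the spin at $x$ at the rate
\[
\exp\bigl(-2K\sigma_x(\sigma_{x+e_1}+\sigma_{x+e_2})\bigr).
\]
Call $E,N,W,S$ the neighbours of the origin, and put $\mathsf c=\cosh2K$, $\mathsf s=\sinh2K$. The block at the origin has divergence
\[
-\mathsf c\mathsf s\,\sigma_0(\sigma_E-\sigma_W+\sigma_N-\sigma_S)+\mathsf s^2(\sigma_E\sigma_N-\sigma_W\sigma_S).
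\]
So \eqref{eq:balance} holds, with $j_2=-\mathsf c\mathsf s\,\sigma_0\sigma_S+\mathsf s^2\sigma_W\sigma_S$.
\end{example}

\subsection{The transfer matrix and its charges}

Let $M$ be the algebra of real $S\times S$ matrices, with matrix units $E_{ss'}$. Let $\ops=\bigotimes_{x\in\ZZ}M$ be the algebra of operators that act on finitely many sites of a row. Functions of the spins of a row are identified with diagonal operators, and $\Ad(U)A=UAU^{-1}$.

The transfer matrix is $T=DV$. Here $D=\prod_xa(\sigma_x)w_1(\sigma_x,\sigma_{x+1})$ is diagonal, and $V=\bigotimes_xv$, where $v$ is the transpose of $w_2$. Both are products of commuting invertible local factors. Therefore $\Ad D$, $\Ad V$ and $\theta=\Ad T^{-1}$ are automorphisms of $\ops$, and can be computed on any large enough interval.

\begin{definition}[Charges]
A \emph{charge} is an element of $\ops/(\RR1+\nabla_1\ops)$ fixed by $\theta$. The space of charges is denoted by $\charges$.
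\end{definition}

We identify the class of $A\in\ops$ with the formal sum $Q=\sum_x\tau_1^xA$, modulo scalars. A charge is then a sum of local operators that commutes with $T$.

We can write uniquely $Q=\sum_{B\ne\emptyset}Q^B$, where $Q^B$ is traceless at each site of the finite set $B\subset\ZZ$ and is the identity elsewhere. The \emph{range} of $Q\ne0$ is the largest value $r$ of $\max B-\min B$ with $Q^B\neq0$. Its \emph{leading term} is the sum of the $Q^B$'s with $\min B=0$ and $\max B=r$.

\section{Algebraic theory}\label{sec:alg}

\subsection{The quotient by local cycles}

If $f_t$ is a local function of the row at height $t$, put
\[
\Phi(f_{t_1}f_{t_1-1}\cdots f_{t_0})=\theta^{t_1}(f_{t_1})\,\theta^{t_1-1}(f_{t_1-1})\cdots\theta^{t_0}(f_{t_0}).
\]
This defines a linear map $\Phi\colon\loc\to\ops$ with $\Phi(1)=1$, $\Phi\tau_1=\tau_1\Phi$ and $\Phi\tau_2=\theta\Phi$.

\begin{proposition}\label{pr:phi}
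The map $\Phi$ is onto and its kernel is $\nul$.
\end{proposition}

\begin{proof}
Let $f$ depend on a box with rows $t_0,\dots,t_1$. On a large interval, the entries of $T^{t_1}\Phi(f)T^{-t_0}$ are the weighted sums of $f$ over the intermediate rows. If $f\in\nul$ and the box is large, summing first over its interior gives zero. So $\nul\subset\ker\Phi$.

Let $\loc_{01}$ be the local functions of the rows $0$ and $1$. The indicator of a pattern $(s_x)_{x\in B}$ in row $0$ and $(s'_x)_{x\in B}$ in row $1$ is mapped to $\bigotimes_{x\in B}v(s'_x,s_x)\,v^{-1}E_{s'_xs_x}$. These operators are a basis of $M^{\otimes B}$, so $\Phi\colon\loc_{01}\to\ops$ is a bijection.

It remains to show that $\loc=\loc_{01}+\nul$. Let $t\ge2$ be the highest row on which $f$ depends, $s'$ one of its variables in that row, and $s$ the spin just below. The conditional weight of $s$ is $w_2(s,s')p(s)$, where $p>0$ involves the rows $t-1$ and $t-2$ only. As $w_2$ is nonsingular, there is a function $f'$ not involving $s'$ such that
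\[
\sum_sw_2(s,s')p(s)\bigl(f(s,s')-f'(s)\bigr)=0\quad\text{for all }s'.
\]
Then $f-f'\in\nul$, and the new variables of $f'$ are in the rows $t-1$ and $t-2$. In finitely many steps we eliminate the rows above $1$, and in the same way the rows below $0$.
\end{proof}

\begin{theorem}[Dynamics modulo local cycles]\label{th:quotient}
For a balanced dynamics $L$, let $Q(L)$ be the class of $\Phi(j_2)$, with $j_2$ as in \eqref{eq:balance}. The map $L\mapsto Q(L)$ induces an isomorphism
\[
\{\text{balanced dynamics}\}\big/\{\text{cyclic dynamics}\}\ \cong\ \charges .
\]
Each charge is the image of a non-degenerate dynamics.
\end{theorem}

\begin{proof}
Applying $\Phi$ to \eqref{eq:balance} gives $(\theta-1)\Phi(j_2)=-\nabla_1\Phi(j_1)$, so $Q(L)$ is a charge. Since $\loc/\RR$ is free, $\ell$ determines $j_2$ modulo $\RR+\nabla_1\loc$. Adding $\nabla_1\ell_1+\nabla_2\ell_2$ to $\ell$ adds $\dv\ell_2\in\nul$ to $j_2$. Hence $Q(L)$ is well defined, and it is zero if $L$ is cyclic.

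Assume $Q(L)=0$. By Proposition~\ref{pr:phi}, $j_2=\nabla_1g+\dv\ell_2$ up to a constant, for some $g\in\loc$ and some block $\ell_2$. Then $\nabla_1(j_1+\nabla_2g)\in\nul$. So the local operator $\Phi(j_1+\nabla_2g)$ is translation invariant, hence scalar, and $j_1+\nabla_2g=\dv\ell_1$ up to a constant. The block $\ell-\nabla_1\ell_1-\nabla_2\ell_2$ defines $L$ and has zero divergence.

Finally, each charge is the class of some $\Phi(j_2)$, and then $\nabla_1j_1+\nabla_2j_2\in\nul+\RR$ for some $j_1$. Averaging on a torus shows that this function is in $\nul$, so it equals $\dv\ell$ for a block $\ell$. Adding large multiples of all the cycles of length two of a large box makes the dynamics non-degenerate.
\end{proof}

The argument is modelled on the homological form of Noether's theorem \cite{BBH}.

\begin{example}[Running example, continued]\label{ex:charge}
Let $Z=\operatorname{diag}(1,-1)$, let $X$ be the spin flip, and put $\tilde Z=v^{-1}Zv$. As $v=e^K+e^{-K}X$,
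\begin{equation}\label{eq:ztilde}
\tilde Z=(\mathsf cZ-XZ)/\mathsf s,\qquad vZv^{-1}=(\mathsf cZ+XZ)/\mathsf s .
\end{equation}
A charge is fixed by $\theta$, so it can be computed from $\tau_2j_2$. For K\"unsch's dynamics we get $\sum_x(\mathsf s^2\tilde Z_xZ_{x+1}-\mathsf c\mathsf s\,\tilde Z_xZ_x)$, which is nonzero and has range $1$. So this dynamics is not a combination of local cycles of any size.
\end{example}

\subsection{The leading term of a charge}

Let $\dg\subset M$ be the traceless diagonal matrices, and put $\tilde\dg=v^{-1}\dg v$. If $vf=f'v$ with $f,f'$ diagonal, then $f$ is scalar, because $v$ has no zero entry. Hence $\dg\cap\tilde\dg=0$.

For a function of one spin, $\partial$ denotes the subtraction of its uniform mean, and $\partial_x$ is this operation at the site $x$. Define $\lambda\colon\dg\to\dg\otimes M$ and $\rho\colon\dg\to M\otimes\dg$ by
\[
\lambda(f)=\sum_{s\ne s'}(vfv^{-1})_{ss'}\;\partial\frac{w_1(\cdot,s)}{w_1(\cdot,s')}\otimes E_{ss'},\qquad
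\rho(f)=\sum_{s\ne s'}(v^{-1}fv)_{ss'}\;E_{ss'}\otimes\partial\frac{w_1(s',\cdot)}{w_1(s,\cdot)} .
\]
Let $D_{[1,r]}$ be the product of the factors of $D$ that involve the sites $1,\dots,r$ only.

\begin{proposition}\label{pr:lead}
A nonzero charge has range $r\ge1$. With $n=r-1$, its leading term belongs to
\[
(\dg\otimes M^{\otimes n}\otimes\tilde\dg)\oplus(\tilde\dg\otimes M^{\otimes n}\otimes\dg).
\]
Write the first component as $(1\otimes1\otimes\Ad v^{-1})G$, with $G\in\dg\otimes M^{\otimes n}\otimes\dg$. Then, on the sites $0,\dots,r+1$,
\begin{equation}\label{eq:lead}
(1\otimes1\otimes\rho)\,G=\Ad(D_{[1,r]})\,(\lambda\otimes\Ad v^{\otimes n}\otimes1)\,G .
\end{equation}
The mirror image of the second component satisfies the same equation, with $w_1$ transposed.
\end{proposition}

\begin{proof}
Put $Q'=\Ad(V)Q$. It has the same range as $Q$, and $Q=\Ad(D)Q'$.

Let $E$ be a tensor product of off-diagonal matrix units on a nonempty finite set, with first site $i$ and last site $j$. Its coefficients $F$ in $Q$ and $F'$ in $Q'$ are local functions of the other spins. They satisfy
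\[
F=m_-(\sigma_{i-1})\,m_0\,m_+(\sigma_{j+1})\,F',
\]
where $m_0>0$ is the multiplier produced by $\Ad D_{[i,j]}$. The factors $m_-$ and $m_+$ are ratios of two distinct columns, respectively rows, of $w_1$. So they are not constant. There are three cases.

\emph{Case $j-i\ge r$.} Neither $F$ nor $F'$ involves $\sigma_{j+1}$, hence both vanish. If $r=0$, this makes $Q$ and $Q'$ diagonal, which contradicts $\dg\cap\tilde\dg=0$. So $r\ge1$, and the leading terms of $Q$ and $Q'$ have no component that is off-diagonal at both ends. Extend bases of $\dg$ and $\tilde\dg$ to a basis of the traceless matrices. Each component of the leading term of $Q$ must then have one end in $\dg$ and one end in $\tilde\dg$, as stated.

\emph{Case $j-i\le r-2$.} The multiplier does not involve $\sigma_{j-r}$, and neither $\partial_{j-r}F$ nor $\partial_{j-r}F'$ involves $\sigma_{j+1}$. Hence both vanish, and so do $\partial_{i+r}F$ and $\partial_{i+r}F'$. Therefore a term of range $r$ with an off-diagonal end can only come from the last case.

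\emph{Case $j-i=r-1$.} No term contains both $i-1$ and $j+1$. With the other spins fixed, $F'=f(\sigma_{i-1})+g(\sigma_{j+1})$, and the equation $\partial_{i-1}\partial_{j+1}F=0$ reads
\[
\partial(m_-f)\otimes\partial m_++\partial m_-\otimes\partial(m_+g)=0 .
\]
Thus $\partial(m_-f)=t\,\partial m_-$ and $\partial(m_+g)=-t\,\partial m_+$ for some $t$. It follows that $F'=\xi/m_-+\nu/m_+$ and $F=m_0(\xi m_++\nu m_-)$, where $\xi,\nu$ depend on the other spins only. Hence
\[
\partial_{i-1}F\cdot\partial(1/m_+)=m_0\,\partial m_-\cdot\partial_{j+1}F' .
\]
Multiply by $E$ and sum over all $E$ with $i=1$, $j=r$. The sum $\sum E\,\partial_0F$ is the part of the leading term of $Q$ that is off-diagonal at the right end. The sum $\sum E\,\partial_{r+1}F'$ is the part of the leading term of $Q'$ that is off-diagonal at the left end, translated by one site. Only $G$ contributes to these parts, and we obtain \eqref{eq:lead}. The reflection $x\mapsto-x$ gives the last statement.
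\end{proof}

\subsection{The Potts model}

Put $\eta=e^\beta-1$. We use the condition
\begin{equation}\label{eq:val}
\mathbb Q(\eta)\text{ has a non-archimedean absolute value with }|\eta|<1=|q| .
\end{equation}
It holds if $e^\beta$ is transcendental, for the $\eta$-adic absolute value. It also holds if $\eta$ is rational and its numerator has a prime factor that does not divide $q$.

\begin{proposition}\label{pr:potts}
For the Potts model with $q\ge3$, under \eqref{eq:val}, Equation \eqref{eq:lead} has only the zero solution, for every $n$.
\end{proposition}

\begin{proof}
The linear system is defined over $\mathbb Q(\eta)$, and we work over this field. The norm of a tensor is the largest absolute value of its entries. A bar denotes reduction to the residue field.

Let $J$ be the matrix of ones and $\Pi=J/q$, so that $v=J+\eta=(q+\eta)\Pi+\eta(1-\Pi)$. Give degree $1$ to $\Pi M(1-\Pi)$, degree $-1$ to $(1-\Pi)M\Pi$, and degree $0$ to the two other corners. On tensor products, add the degrees of the factors $M$. Since $|q|=1$, the grading passes to the residue field. In degree $k$, the map $\Ad v^{\otimes n}$ is the multiplication by $\zeta^k$, where $\zeta=(q+\eta)/\eta$ and $|\zeta|>1$.

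For an integral $f\in\dg$, the matrices $\eta\,vfv^{-1}$ and $\eta\,v^{-1}fv$ reduce to $Jf$ and $fJ$. Also $w_1(\cdot,s)/w_1(\cdot,s')=1+\eta(\mathbf 1_s-\mathbf 1_{s'})+O(\eta^2)$. So $\lambda$ and $\rho$ are integral. Evaluating their diagonal factor at a spin $s$ gives
\[
\bar\lambda(f)(s)=E_{ss}Jf-JE_{ss}f,\qquad\bar\rho(f)(s)=fJE_{ss}-fE_{ss}J .
\]
As $Jf\Pi=0$, the map $\bar\lambda$ has components of degrees $0$ and $1$ only. The component of degree $1$ is $J\bigl(f/q-f(s)E_{ss}\bigr)(1-\Pi)$. If it vanishes for all $s$, then $f$ is constant on $S\setminus\{s\}$ for all $s$. Since $q\ge3$, $f$ is then constant, hence zero. So the component of degree $1$ of $\bar\lambda$ is injective. By transposition, $\bar\rho$ is injective and has degrees $0$ and $-1$ only. Finally, $\Ad D_{[1,r]}$ is integral and reduces to the identity.

Let $G$ be a solution of norm $1$, and put $G'=(1\otimes\Ad v^{\otimes n}\otimes1)G$. An integral map with injective reduction is an isometry. So \eqref{eq:lead} shows that $G'$ has norm $1$, and that
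\[
(1\otimes1\otimes\bar\rho)\,\bar G=(\bar\lambda\otimes1\otimes1)\,\bar G' .
\]
From $G'_k=\zeta^kG_k$ we see that $\bar G$ has only degrees $\le0$, and that $\bar G'\neq0$ has only degrees $\ge0$. Thus the left side has only degrees $\le0$. If $k$ is the top degree of $\bar G'$, the right side has a nonzero component of degree $k+1\ge1$. This is a contradiction.
\end{proof}

\subsection{The Ising model}

Here $\dg=\RR Z$, and \eqref{eq:ztilde} gives $\lambda(Z)=-Z\otimes X$ and $\rho(Z)=-X\otimes Z$. Write $G=Z\otimes A\otimes Z$ and rename the sites $1,\dots,r$ as $0,\dots,n$. Equation \eqref{eq:lead} becomes
\begin{equation}\label{eq:ising}
(A\otimes X)\,U=U\,(X\otimes A),\qquad U=D_{[0,n]}\,(1\otimes v^{\otimes n}).
\end{equation}

\begin{proposition}\label{pr:irr}
Let $K\neq0$ and $h$ be real. If a subspace $W\subset(\CC^2)^{\otimes n}$ satisfies $U(\CC^2\otimes W)=W\otimes\CC^2$, then it is trivial, that is, zero or the whole space.
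\end{proposition}

\begin{proof}
\emph{Step 1: passing to a diagonal strip.} Put
\[
g_x=e^{KZ_xZ_{x+1}},\quad u_x=e^{hZ_x}v_x,\quad H_x=g_xu_xu_{x+1}g_x,\quad F_{[i,j]}=g_i\cdots g_{j-1}\,u_{i+1}\cdots u_j .
\]
Since $U=F_{[0,n]}e^{hZ_0}$, we may replace $U$ with $F_{[0,n]}$. The space $W\otimes\CC^2$ satisfies the hypothesis for $n+1$, so we may assume $n=2k$.

For $0\le j\le k$ let $U_j=F_{[j,n-j]}H_{j-1}\cdots H_0$, acting on the sites $0,\dots,n-j$. We construct subspaces $W_j$, trivial only if $W$ is, such that $U_j(\CC^2\otimes W_j)=W_j\otimes\CC^2$. Start from $W_0=W$.

For $j<k$ we have $U_j=\Gamma\Gamma'$. Here $\Gamma=g_jH_{j-1}\cdots H_0$ does not act on the last site, and $\Gamma'=F_{[j+1,n-j]}u_{j+1}$ does not act on the first. Thus $\CC^2\otimes\Gamma'W_j=\Gamma^{-1}W_j\otimes\CC^2$, and this space has the form $\CC^2\otimes W_{j+1}\otimes\CC^2$. So $\Gamma$, followed by $\Gamma'$ moved one site to the left, maps $\CC^2\otimes W_{j+1}$ onto $W_{j+1}\otimes\CC^2$. This composition is
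\[
F_{[j,n-j-1]}\,u_j\,g_j\,H_{j-1}\cdots H_0=F_{[j+1,n-j-1]}\,H_j\cdots H_0=U_{j+1}.
\]

\emph{Step 2: two symmetric matrices.} We have reached $U_k=H_{k-1}\cdots H_0$. Fix its input at the site $0$ to be $s_0=\pm1$, and sum over its output at the site $k$. The resulting matrix preserves $W_k$, and its entry $(\sigma',\sigma)$ is
\[
\sum_{s_1,\dots,s_k}\exp\sum_{i=1}^k\Bigl(K(\sigma_i+\sigma'_i)(s_{i-1}+s_i)+h\sigma'_i+hs_i\Bigr).
\]
Conjugation by $e^{-h\sum Z_i/2}$ turns it into $C_k(s_0)$, where $C_0(\pm1)=1$ and
\[
C_k(s)=\sum_{s'=\pm1}e^{hs'}\,\xi_{s+s'}\xi_{s+s'}^{\top}\otimes C_{k-1}(s'),\qquad
\xi_m=\begin{pmatrix}e^{Km+h/2}\\e^{-Km-h/2}\end{pmatrix}.
\]
The vectors $\xi_{s+1},\xi_{s-1}$ are independent, so these matrices are positive definite, by induction. They commute with the orthogonal projection on any common invariant subspace. It is therefore enough to show that a matrix $B$ commuting with $C_\pm=C_k(\pm1)$ is scalar.

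\emph{Step 3: positivity.} We use induction on $k$, the case $k=0$ being clear. We have $C_+=e^{2KZ_1}C_-e^{2KZ_1}$. By the uniqueness of positive square roots, $e^{2KZ_1}$ is the matrix geometric mean
\[
e^{2KZ_1}=C_-^{-1/2}\bigl(C_-^{1/2}C_+C_-^{1/2}\bigr)^{1/2}C_-^{-1/2}.
\]
Hence $B$ commutes with $Z_1$, and $B=\operatorname{diag}(B_+,B_-)$.

Both off-diagonal blocks of $C_+$ are equal to the positive definite matrix $Y=\sum_se^{hs}C_{k-1}(s)$. From $B_+Y=YB_-$ and $B_-Y=YB_+$ we get $(B_+-B_-)Y+Y(B_+-B_-)=0$, so $B_+=B_-$. This matrix commutes with $Y$. It also commutes with the first diagonal block of $C_+$, which is a multiple of $\sum_se^{(h+2K)s}C_{k-1}(s)$. So it commutes with both $C_{k-1}(\pm1)$, and it is scalar.
\end{proof}

\begin{proposition}\label{pr:ising}
The solutions of \eqref{eq:ising} form a space of dimension at most one, which is zero if $h\ne0$.
\end{proposition}

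\begin{proof}
Proposition~\ref{pr:irr} applies to the kernel of a complex solution, so a nonzero solution is invertible. Two solutions have a nontrivial singular combination, hence they are proportional.

Let $U^s$ be obtained from $U$ by fixing both its input at the site $0$ and its output at the site $n$ to be $s$. Equation \eqref{eq:ising} gives $AU^+=U^-A$, so $\tr U^+=\tr U^-$ if $A\ne0$. On the other hand,
\[
\tr U^s=\sum_{\sigma_0=\sigma_n=s}\exp\Bigl(2K\sum_{i=1}^n\sigma_{i-1}\sigma_i+h\sum_{i=0}^n\sigma_i\Bigr)=e^{hs}(N^n)_{ss},
\qquad N_{ss'}=e^{2Kss'+h(s+s')/2}.
\]
The eigenvalues of the positive matrix $N$ satisfy $\nu_1>|\nu_2|$. By the Cayley--Hamilton theorem,
\[
(N^n)_{++}-(N^n)_{--}=(N_{++}-N_{--})\,\frac{\nu_1^n-\nu_2^n}{\nu_1-\nu_2}.
\]
Hence $\tr U^+>\tr U^-$ if $h>0$, and the opposite inequality holds if $h<0$.
\end{proof}

\subsection{Parameterization of the balanced dynamics}

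\begin{theorem}\label{th:charges}\leavevmode
\begin{enumerate}
\item For the Ising model with $h\ne0$, $\charges=0$.
\item For the Potts model with $q\ge3$, under \eqref{eq:val}, $\charges=0$.
\item For each $q\ge2$ and Lebesgue almost all weights $(a,w_1,w_2)$, $\charges=0$.
\item For the Ising model with $h=0$, the charges of range at most $r$ form a space of dimension $2r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 2 follow from Propositions \ref{pr:lead}, \ref{pr:potts} and~\ref{pr:ising}.

For each $n$, the system \eqref{eq:lead} and its mirror image have coefficients rational in the weights. For each $q$, we have found admissible weights at which they have only the zero solution. The same is then true outside a proper algebraic subset. Item 3 follows by taking the union over $n$.

In Item 4, the leading terms of each range $r\ge1$ span at most two dimensions, by Propositions \ref{pr:lead} and~\ref{pr:ising}. The charges that attain this bound are the known free fermion ones, compare \cite{Pr}. We recall a construction.

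Let $\mathfrak f$ be the span of the formal Jordan--Wigner strings $(\prod_{y<x}X_y)B_x$, with $B\in\operatorname{span}(Z,XZ)$. For $h=0$, the only factor of $D$ or $V$ that fails to commute with $\prod_{y<x}X_y$ is the bond at its end. It follows that $\theta$ acts on $\mathfrak f$. The commutator identifies $\bigwedge^2\mathfrak f$ with the span of the translates of $X$ and of the operators $B\otimes X^{\otimes n}\otimes B'$, with $B,B'\in\operatorname{span}(Z,XZ)$ and $n\ge0$.

The map $u\wedge u'\mapsto\tau_1u\wedge u'+u\wedge\tau_1u'$ commutes with $\theta$ and $\tau_1$, so it acts on the charges of this form. It changes a leading term $B\otimes X^{\otimes n}\otimes B'$ into $B\otimes X^{\otimes(n+1)}\otimes B'$. Applying its powers to the charge of Example~\ref{ex:charge} and to its mirror image gives two independent leading terms for each range.
\end{proof}

The cycles can be given positive weights, as in the finite case.

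\begin{theorem}\label{th:param}
A non-degenerate dynamics is cyclic if, and only if,
\begin{equation}\label{eq:param}
L=\sum_{\omega}t_\omega\sum_{x\in\ZZ^2}\tau_x\ell_\omega,\qquad t_\omega\ge0,
\end{equation}
where $\omega$ runs over the cycles of one finite graph $\mathcal D_\Lambda$. In the cases 1--3 of Theorem~\ref{th:charges}, every non-degenerate dynamics that preserves a Gibbs measure has this form.
\end{theorem}

\begin{proof}
A dynamics of the form \eqref{eq:param} is cyclic. Conversely, let $L$ be cyclic and non-degenerate, and let $\ell^0$ be the heat-bath block at the origin. For small $\varepsilon>0$, $L$ is defined by $\ell+\varepsilon\ell^0$, where $\ell$ has non-negative rates. There are blocks $\ell_1,\ell_2$ such that $\ell'=\ell+\nabla_1\ell_1+\nabla_2\ell_2$ has zero divergence. Only their divergences matter, so we may assume that they change one spin at a time.

Let $\varphi$ be a probability on $[-N,N]^2\cap\ZZ^2$ whose extension by zero has increments $O(N^{-3})$, for instance a product of two tent functions. The block
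\[
\sum_x\varphi(x)\,\tau_x\ell'+\frac{\varepsilon}{(4N+1)^2}\sum_{x\in[-2N,2N]^2}\tau_x\ell^0
\]
defines $L$ and has zero divergence. After a summation by parts, $\ell_1$ and $\ell_2$ contribute single-site rates $O(N^{-3})$, at sites within distance $N+O(1)$ of the origin. For large $N$ the last sum dominates them. So all the rates are non-negative, and the block is a positive combination of cycles. The last statement follows from Theorem~\ref{th:quotient}.
\end{proof}

\section{Relaxation in the ordered phase}\label{sec:relax}

We now consider the Potts model with $S=\ZZ/q\ZZ$ and $\beta>0$. Let $\mu$ be its \emph{ordered phase}, the limit of the finite volume measures with boundary spins $0$. For $q=2$ this is the plus phase of the Ising model with $K=\beta/2$ and $h=0$.

\begin{definition}
A Markov dynamics that preserves $\mu$ \emph{relaxes exponentially} if there are $C,c>0$ such that
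\[
|\Cov_\mu(f,P_tf)|\le\|f\|_\infty^2\,e^{Cn-ct}
\]
for all $t\ge0$, all $n\ge1$ and all functions $f$ of the spins in an $n\times n$ square.
\end{definition}

\begin{theorem}\label{th:relax}
For each $q\ge2$ there is $\beta_0$ such that the following holds for $\beta\ge\beta_0$.
\begin{enumerate}
\item No non-degenerate cyclic dynamics relaxes exponentially.
\item If $q\ge3$ and \eqref{eq:val} holds, no non-degenerate dynamics preserves $\mu$ and relaxes exponentially.
\item If $q=2$, K\"unsch's dynamics preserves $\mu$ and relaxes exponentially, even with $Cn^2$ in place of $e^{Cn}$.
\end{enumerate}
\end{theorem}

Item 2 follows from Item 1 and Theorems \ref{th:quotient} and~\ref{th:charges}. The other two items are proved below.

\subsection{Cyclic dynamics}

Let $\dir_0(f)=\int\sum_{\sigma'}(f(\sigma')-f(\sigma))^2\,d\mu(\sigma)$, where $\sigma'$ runs over the single-site changes of $\sigma$. The next test function is a variant of the droplet function of Bodineau and Martinelli \cite{BM}.

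\begin{proposition}\label{pr:droplet}
Let $\beta$ be large. There is $C$ such that, for each large $n$, some function $0\le f\le1$ of the spins in a $3n\times3n$ square satisfies
\[
\Var_\mu f\ge e^{-Cn},\qquad\dir_0(f)\le C\,\frac{(\log n)^4}{n}\,\Var_\mu f .
\]
\end{proposition}

\begin{proof}
The differences of neighbouring spins define a $\ZZ/q\ZZ$-valued circulation on the dual lattice. A \emph{contour} $\gamma$ is its restriction to a connected component of its support, and $|\gamma|$ is the number of its edges. A finite contour is the gradient of a unique finitely supported function $\phi_\gamma$. Subtracting these functions gives Peierls' bound: distinct contours $\gamma_1,\dots,\gamma_k$ are all present with probability at most $e^{-\beta\sum|\gamma_i|}$. At most $(16q)^k$ contours of length $k$ pass through a given dual vertex.

Put $m=\lceil15\log n\rceil$ and $\sigma^\flat=\sigma-\sum_{|\gamma|<m}\phi_\gamma$. The spin $\sigma^\flat_x$ depends on the spins within distance $m$ of $x$. By Peierls' bound, $\mu(\sigma^\flat_x\ne0)\le1/100$.

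Let $\Lambda$ be an $n\times n$ square, $Y$ the number of its sites with $\sigma^\flat_x\ne0$, and $p(u)=\mu(Y\ge u)$. With probability at least $1/2$ we have $Y\le n^2/50$. On this event the configuration $\sigma+\mathbf 1_\Lambda$ has $Y\ge3n^2/4$. Hence $p(3n^2/4)\ge e^{-4\beta n}/2$. Divide $[n^2/2,3n^2/4]$ into steps of length $2n$. By the pigeonhole principle there is $u\ge n^2/2$ with
\[
p(u+n)\ge c\,p(u-n),\qquad p(u+n)\ge e^{-4\beta n}/2,
\]
where $c>0$ depends on $\beta$ only. Take $f=\min\{1,(Y-u)_+/n\}$. Then
\[
\Var_\mu f\ge\mu(f=0)\,\mu(f=1)\ge p(u+n)/2 .
\]

Changing the spin at a site $y$ changes $Y$ by at most $9m^2\le n$. It affects only the contours that meet the dual square around $y$, and there are at most four of them. If all four have length less than $m/5$, the new contours have length less than $m$, and $\sigma^\flat$ does not change.

Let $\Sigma$ be the total length of the contours of length at least $m/5$ that meet the $3n\times3n$ square centred on $\Lambda$. We have shown that at most $4\Sigma$ sites can change $Y$. By Peierls' bound,
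\[
\int e^{\Sigma}\,d\mu\le\exp\Bigl(Cn^2\sum_{k\ge m/5}(16qe^{1-\beta})^k\Bigr)\le2 .
\]
By Jensen's inequality, the conditional mean of $\Sigma$ given $Y\ge u-n$ is at most $\log(2/p(u-n))\le Cn$. Since $f$ can change only on this event,
\[
\dir_0(f)\le C\,(m^2/n)^2\,n\,p(u-n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relax}, Item 1]
Local cycles imply a sector condition, as in Varadhan \cite{Va}. Let $L=\sum_x\tau_x\ell$ with $\dv\ell=0$, and let $\mathsf E$ be the conditional expectation given the spins outside the interior of the box of $\ell$. Then $\ell\mathsf E=\mathsf E\ell=0$, so
\[
|\langle f,\ell g\rangle|\le C\|f-\mathsf Ef\|\,\|g-\mathsf Eg\|
\]
in $L^2(\mu)$. By the Poincar\'e inequality on a finite connected graph, $\|f-\mathsf Ef\|^2$ is at most a constant times the terms of $\dir_0(f)$ at the sites of the box. Since $L$ is non-degenerate, $\dir(f)=-\langle f,Lf\rangle$ is comparable with $\dir_0(f)$. Summing over $x$, we obtain
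\begin{equation}\label{eq:sector}
|\langle f,Lg\rangle|\le C\,\dir(f)^{1/2}\dir(g)^{1/2}.
\end{equation}
This extends from the core $\loc$ to the domain of $L$. So the numerical range of $-L$ lies in a sector, and $P_t$ extends to a holomorphic semigroup of contractions on some sector $|\arg z|<\alpha$, see \cite[Th.~IX.1.24]{Ka}.

Take $f$ from Proposition~\ref{pr:droplet}, and put $g=(f-\mu f)/\sqrt{\Var_\mu f}$ and $\varphi(z)=\langle g,P_zg\rangle$. Then $|\varphi|\le1$ on the sector. From \eqref{eq:sector} and $\int_0^\infty\dir(P_sg)\,ds\le1/2$ we get
\[
|1-\varphi(t)|\le C\sqrt{t\,\dir(g)} .
\]
Hence $\varphi(t_0)\ge1/2$ for $t_0=n/(\log n)^5$ and $n$ large.

Assume that $L$ relaxes exponentially. Then $|\varphi(t)|\le e^{-n}$ for $t\ge t_1=C'n$. The substitution $(z/t_1)^{\pi/\alpha}=\sin^2\zeta$ identifies the sector, slit along $[t_1,\infty)$, with the strip $0<\operatorname{Re}\zeta<\pi/2$. So the harmonic measure of the slit seen from $t_0$ is $\frac2\pi\arcsin\bigl((t_0/t_1)^{\pi/(2\alpha)}\bigr)$. As $\log|\varphi|$ is subharmonic and non-positive,
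\[
\log\varphi(t_0)\le-\frac{2n}{\pi}\Bigl(\frac{t_0}{t_1}\Bigr)^{\pi/(2\alpha)}\longrightarrow-\infty\qquad(n\to\infty).
\]
This is a contradiction.
\end{proof}

\subsection{K\"unsch's dynamics}

At low temperature the running example is a small perturbation of the North-East-Centre majority rule, and we can use Toom's method \cite{To}. The method was adapted to continuous time by Gray \cite{Gr}. For exponential convergence in discrete time see \cite{BKM,MP}, and for chains of disjoint Toom contours see \cite{HT}. Fast coarsening of directed Ising dynamics was observed numerically in \cite{GP}. We give the whole argument in the form we need. The next proposition is Toom's, and its proof follows G\'acs \cite{Ga}.

A \emph{cell} is a point $(i,j,k)\in\ZZ^3$, with position $(i,j)$ and level $k$. Fix $R\ge1$. Two cells are \emph{adjacent} if their levels differ by at most $1$ and their positions by at most $2R$ in the maximum norm. Put $\psi_1=-i$, $\psi_2=-j$ and $\psi_3=i+j$.

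\begin{proposition}[Toom]\label{pr:toom}
Let $\mathcal M$ be a finite set of cells, some of which are called bad. Assume that every other $z\in\mathcal M$ has three predecessors $\pi_1z,\pi_2z,\pi_3z\in\mathcal M$, one level below and within distance $R$, with
\[
\psi_1(\pi_1z)\ge\psi_1(z),\qquad\psi_2(\pi_2z)\ge\psi_2(z),\qquad\psi_3(\pi_3z)\ge\psi_3(z)+1 .
\]
Then each $z\in\mathcal M$ lies in a connected set of cells of which a fraction at least $1/(1+12R)$ is bad.
\end{proposition}

\begin{proof}
Join each cell that is not bad to its predecessors. A $k$-\emph{cluster} is a component of this graph restricted to the levels $\le k$. We prove by induction on $k$ that three cells $z_1,z_2,z_3$ of level $k$ in one $k$-cluster lie in a connected subset $\Gamma$ of it, with $b\ge1$ bad cells and
\[
|\Gamma|\le b+12R(b-1)-3\sum_l\psi_l(z_l).
\]
As $\sum_l\psi_l=0$, the case $z_1=z_2=z_3$ is the proposition.

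If one of the cells is bad, the cluster is that cell alone, and the claim holds. Otherwise put $y_l=\pi_lz_l$. Call \emph{fork} a pair of predecessors of one cell of level $k$. Forks connect the $(k-1)$-clusters of the $y_l$'s. Choose a minimal tree of $d$ clusters and $d-1$ forks that does so.

The $l$-th \emph{pole} of a cluster of the tree is $y_l$ if the cluster contains $y_l$. Otherwise it is the endpoint, in this cluster, of the fork leading towards $y_l$. By minimality, both ends of each fork are poles. Each fork provides one pole for each $l$, and the values of $\psi_l$ at these three poles add up to at least $-4R$. So the sum of $\psi_l$ over all the $l$-th poles and all $l$ is at least
\[
\sum_l\psi_l(z_l)+1-4R(d-1).
\]
Apply the induction hypothesis to the three poles of each cluster. The resulting sets are disjoint. Their union with $\{z_1,z_2,z_3\}$ is connected, and adding the inequalities gives the claim.
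\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relax}, Item 3]
\emph{Step 1: construction.} Put $\varepsilon=e^{-4K}$. Up to a common factor, a spin flips at the rate $\varepsilon^2$, $\varepsilon$ or $1$ when none, one or both of its North and East neighbours disagree with it. These rates are produced by independent Poisson marks at each site:
\begin{itemize}
\item take the majority of North, East and Centre, at the rate $(1-\varepsilon)^2$;
\item copy North, or copy East, each at the rate $\varepsilon-\varepsilon^2$;
\item become $+1$, or become $-1$, each at the rate $\varepsilon^2$.
\end{itemize}
Rescale time so that the majority marks have rate $1$. The other marks are called \emph{errors}. Their total rate is $O(\varepsilon)$, and we assume it is at most $1$.

All the updates are monotone. So the process started from all plus at time $-s$ decreases, as $s\to\infty$, to a stationary process $\sigma(t)$.

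A \emph{path} runs backwards in time, and at each mark it meets it may jump North or East. The expected number of paths from a given point with $j$ jumps in time $t$ is at most $(4t)^j/j!$. So the probability that some path makes more than $20t$ jumps is at most $(e/5)^{20t}$.

\emph{Step 2: rescaling.} Let $m$ be a large integer. The cell $(i,j,k)$ stands for the sites of $[im,(i+1)m)\times[jm,(j+1)m)$ at time $10mk$. It is \emph{good} if, in the preceding time interval of length $10m$,
\begin{enumerate}
\item[(a)] no path from the cell makes more than $200m$ jumps;
\item[(b)] there is no error within distance $200m$ of its sites;
\item[(c)] each path from the cell that jumps exactly at the majority marks it meets makes at least $3m$ jumps.
\end{enumerate}
Otherwise it is bad. Condition (c) fails with probability at most $m^22^{3m}\,\mathbb P(\operatorname{Poisson}(10m)\le3m)\le m^2e^{-m}$. Taking first $m$ large and then $\varepsilon$ small, we can make the probability that a cell is bad as small as we wish. The range of dependence of these events, measured in cells, is an absolute constant.

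Take $R=200$. The number of connected sets of size $s$ that contain a given cell is at most exponential in $s$. So, for any fixed $c_0>0$, the parameters can be chosen in such a way that, for all $s\ge1$,
\begin{equation}\label{eq:animal}
\mathbb P\bigl(\text{a given cell is in a connected set of size}\ge s\text{ with bad fraction}\ge c_0\bigr)\le e^{-s}.
\end{equation}

If a majority update returns $-1$, each pair of its inputs contains a $-1$. So a minus spin in a good cell can be followed back along three paths of minus spins. They use only Centre and North, only Centre and East, and only North and East, respectively. By (a)--(c), they end in three cells that satisfy the conditions on predecessors in Proposition~\ref{pr:toom}.

A minus spin of $\sigma$ is also minus in the process started from all plus at some finite time, where this exploration must stop. So every cell where $\sigma$ has a minus spin lies in a finite connected set with bad fraction at least $1/(1+12R)$. We fix $c_0=1/(31(1+12R))$. In particular, by \eqref{eq:animal}, $\mathbb P(\sigma_0(0)=-1)<1/2$.

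\emph{Step 3: the stationary law.} We use two published results. If a translation invariant, finite range spin flip dynamics with positive rates preserves a translation invariant Gibbs measure, then all its translation invariant stationary laws are Gibbs measures for the same weights \cite{Ku}. Every Gibbs measure of the ferromagnetic planar Ising model is a mixture of the plus and minus phases \cite{Ai,Hi}.

The first result applies by Example~\ref{ex:run} and Proposition~\ref{pr:balance}. The law of $\sigma(0)$ is ergodic under translations, being a factor of the marks, and it has positive magnetization. So it is $\mu$.

\emph{Step 4: exponential decay.} Let $\sigma^+$ start from all plus at time $0$, with the same marks. Assume $\sigma^+_0(t)\ne\sigma_0(t)$, where $d=\lfloor t/(10m)\rfloor\ge1$. There is a path from $(0,t)$ to time $0$ along which the two processes differ, so that $\sigma=-1$ on it. Up to an event of exponentially small probability, it makes at most $20t$ jumps.

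Let $z_0,\dots,z_d$ be the cells it visits at the levels $0,\dots,d$. The total displacement of the path is at most $200(d+1)$ cells. So these cells and the cell $(0,0,d)$ lie in a connected set $\Delta$ of size at most $2d+3\le5d$.

Each $z_k$ lies in a connected set $\Gamma_k$ as in Step 2. The levels of $\Gamma_k$ are in the interval $[k-|\Gamma_k|,k+|\Gamma_k|]$, and these intervals cover $[0,d]$. By Vitali's covering lemma, some pairwise disjoint $\Gamma_k$'s have total size $s\ge d/6$. Their union with $\Delta$ is connected, has size between $d$ and $31s$, and has at least $s/(1+12R)$ bad cells. By \eqref{eq:animal},
\[
\mathbb P\bigl(\sigma^+_0(t)\ne\sigma_0(t)\bigr)\le Ce^{-ct}.
\]
Since $\sigma^+(t)$ is independent of $\sigma(0)$, we get $|\Cov_\mu(f,P_tf)|\le4Cn^2\|f\|_\infty^2e^{-ct}$ for each function $f$ of an $n\times n$ square.
\end{proof}

\section{Discussion}\label{sec:disc}

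In the finite theory of \cite{PR} the cycle lattice depends on the graph alone, and the invariant probability enters through a monomial factor. Once locality is required, the weights matter. For almost all of them the parameterization by cycles survives in the form \eqref{eq:param}, and it fails exactly when the transfer matrix has a nonzero charge. For the Ising model the answer is complete: there are only local cycles if $h\ne0$, and there are two further parameters for each range if $h=0$.

Theorem~\ref{th:relax} gives a precise form to the conjecture of \cite{DG} for planar ordered phases at low temperature. Among non-degenerate dynamics a nonzero charge is necessary for exponential relaxation, and one dynamics with a nonzero charge achieves it. We do not claim that every nonzero charge does.

Three restrictions remain. First, condition \eqref{eq:val} leaves out a countable set of temperatures of the Potts model. It contains the critical point $\eta=\sqrt q$, where the model is integrable \cite{Ba}, and we do not know whether any other point of this set has a charge. Second, Theorem~\ref{th:relax} is proved for large $\beta$, and it would be interesting to reach the whole ordered region. Third, the symmetry of the matrices in Proposition~\ref{pr:irr} uses the equality of the horizontal and vertical couplings. For unequal couplings we have only the almost everywhere statement of Theorem~\ref{th:charges}.

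\end{document}
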